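# Convergent regularization with plug-and-play denoisers: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods alternate a data step with a denoiser that is designed without knowledge of the forward operator. Hauptmann, Mukherjee, Schönlieb and Sherry gave sufficient conditions under which spectral filtering of a symmetric, invertible, contractive linear denoiser makes PnP a convergent regularization. After recalling the available guarantees, we determine *all* families of bounded linear denoisers for which PnP is a convergent regularization for every forward operator. No symmetry, invertibility, commutativity or non-expansiveness is assumed. We identify the limiting solution, give an error estimate, and deduce exactly which spectral filters work. We then turn to non-linear non-expansive denoisers, weakened by averaging with the identity, and again obtain necessary and sufficient conditions. All convergence statements hold in norm, in spaces of finite or infinite dimension.

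## 1 Introduction

A linear inverse problem asks for an image $x^*\in X$, given a measurement
$$y^\delta=Ax^*+e,\qquad \|e\|\le\delta. \tag{1}$$
Throughout, $X$ and $Y$ are real separable Hilbert spaces. A *forward operator* is a bounded linear map $A:X\to Y$, scaled so that $\|A\|\le1$. The space $X$ is fixed, while $Y$ may depend on $A$.

Since $A$ may have a kernel and a non-closed range, (1) cannot be inverted directly. One uses instead continuous reconstruction maps $\mathcal R_\tau:Y\to X$, where $\tau$ is the regularization strength. They form a *convergent regularization* if $\mathcal R_\tau(y^\delta)$ tends to a solution of $Ax=Ax^*$ when $\delta$ and $\tau$ vanish at suitable speeds.

In the PnP approach [13], $\mathcal R_\tau(y)$ is the limit of the forward-backward iteration
$$x_{k+1}=D_\tau\big(x_k-A^*(Ax_k-y)\big), \tag{2}$$
where $(D_\tau)_{0<\tau<1}$ is a family of continuous denoisers on $X$. The appeal of (2) is that the same denoisers can be used for any $A$. This raises the question studied here: which families give a convergent regularization for every forward operator?

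The main theorem of Hauptmann et al. [6] provides one class of such families. We replace its sufficient conditions by an equivalence that covers every linear family. Section 2 fixes the notion of convergence and reviews earlier results. Section 3 proves the characterization (Theorem 2) and applies it to spectral filters. Section 4 treats non-linear denoisers (Theorem 3).

## 2 Regularization theory for PnP methods

### 2.1 Convergent regularization

We write $P_V$ for the orthogonal projection onto $V$. "For small $\tau$" means for all $\tau$ in some interval $(0,\tau_0)$. Along a sequence $\tau_n\to0$, we abbreviate the index $\tau_n$ to $n$.

**Definition 1.** The family $(D_\tau)$ *regularizes* $A$ if:

- **R.1** For small $\tau$ and all $y\in Y$, the iteration (2) converges in norm to a limit $\mathcal R_\tau(y)$ independent of $x_0$, and $\mathcal R_\tau$ is continuous.
- **R.2** For every $y\in\operatorname{ran}A$, $\mathcal R_\tau(y)$ converges in norm to a solution of $Ax=y$ as $\tau\to0$.

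Condition R.2 is deliberately weak. It follows from convergence under any continuous parameter rule $\tau(\delta)\to0$, because $y^\delta=y$ is allowed in (1). Our necessity proofs use only Definition 1, whereas our sufficiency proofs cover noisy data.

Many denoisers leave some images unchanged, such as the constants, and these components must be determined by the data. We therefore fix a finite-dimensional subspace $F\ne X$ and call $A$ *admissible* if $\ker A\cap F=\{0\}$. This is a version of Morozov's complementation condition [9]. For $F=\{0\}$, every forward operator is admissible.

Let $H_\tau=\mathrm{id}-D_\tau$. The substitutions $z=x-A^*(Ax-y)$ and $x=D_\tau(z)$ give a bijection between the fixed points of (2) and the solutions of
$$L_\tau(z):=H_\tau(z)+A^*AD_\tau(z)=A^*y. \tag{3}$$
In the variable $z$, the iteration reads $z_{k+1}=z_k-L_\tau(z_k)+A^*y$.

### 2.2 Existing guarantees

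Ebner and Haltmeier [4] were the first to study PnP as a regularization method. They work with families of contractions, and their basic theorem gives weak convergence along subsequences. For linear denoisers, Hauptmann et al. obtained norm convergence by filtering the spectrum of the denoiser.

**Theorem 1 (Spectral filtering [6]).** *Let $D$ be bounded and self-adjoint with $\operatorname{spec}D\subset(0,1)$. Let $h_\tau$ be continuous functions, set $r_\tau=(1-h_\tau)/(\tau h_\tau)$, and assume that on $\operatorname{spec}D$:*

- **A.1** $0<h_\tau<1$;
- **A.2** $\|r_\tau-r^*\|_\infty=o(\tau)$ *for some function $r^*$;*
- **A.3** *the $r_\tau$ are uniformly bounded above and below by positive constants.*

*If $D_\tau=h_\tau(D)$ and $\tau\sim\delta$, then $\mathcal R_\tau(y^\delta)$ converges to the minimizer of $\frac12\langle x,r^*(D)x\rangle$ subject to $Ax=Ax^*$.*

These hypotheses exclude non-symmetric denoisers, mean-preserving denoisers and, in infinite dimensions, all compact denoisers. The conclusions of [6] ask about the choice of filter, in particular polynomial filters, and about non-linear denoisers.

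Obmann and Haltmeier [10] study the related equation $A^*(Ax-y^\delta)+\tau G(x)=0$. They prove norm convergence, and the rate $O(\sqrt\delta)$ under a source condition, when $G$ is weakly continuous and $\mathrm{id}-G$ is a contraction. The limiting condition $G(x)\perp\ker A$ that appears below is taken from [4, 10].

Khelifa, Schönlieb and Sherry [7] analyze the relaxation
$$D_\tau=(1-\tau)\,\mathrm{id}+\tau D \tag{4}$$
under the name Tweedie scaling. They obtain subsequential convergence in finite dimensions for non-expansive $D$, after multiplying $D_\tau$ by a factor that makes it a contraction. They list infinite dimensions, rates and the removal of non-expansiveness as open directions. More recent work gives finite-dimensional recovery bounds for MMSE denoisers [14], or regularizes a different iteration by early stopping [2].

All these results give sufficient conditions. The closest precedent we know for a characterization comes from another subject. Arendt, Chalendar and Eymard [1] show that every Galerkin scheme for a well-posed bilinear form converges exactly when the form is *essentially coercive*. Condition B.2 below is a uniform version of that property, and Lemma 1 adapts the compactness argument customary in that theory.

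## 3 Characterizing convergent regularization for linear denoisers

### 3.1 General families of linear denoisers

For Tikhonov regularization, the residual $H_\tau$ is approximately $\tau\,\mathrm{id}$. The next theorem shows that this behaviour is forced, up to a change of scale, a replacement of $\mathrm{id}$ by an essentially coercive operator, and finitely many weakly penalized directions.

**Remark 1.** By the uniform boundedness principle, a family of vectors or operators that converges weakly as $\tau\to0$ is bounded for small $\tau$. We use this without further comment. No continuity in $\tau$ is assumed.

**Theorem 2.** *Let $(D_\tau)$ be any family of bounded linear operators on $X$. It regularizes every admissible forward operator if and only if the following conditions hold.*

- **B.1** *There are numbers $c_\tau>0$ with $c_\tau\to0$ such that $G_\tau:=H_\tau/c_\tau$ converges strongly to an operator $G$.*
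- **B.2** *There are a finite-dimensional subspace $E$ and $\kappa>0$ such that, for small $\tau$,*
$$\langle G_\tau w,w\rangle\ge\kappa\|w\|^2\qquad\text{for all }w\in E^\perp.$$
- **B.3** *For each $v\notin F$, we have $\langle H_\tau v,v\rangle>0$ for small $\tau$, and*
$$a_\tau(v):=\frac{H_\tau^*v}{\langle H_\tau v,v\rangle}$$
*converges weakly to a vector $a(v)$.*

*Suppose these conditions hold, $A$ is admissible, $y\in\operatorname{ran}A$ and $\|y^\delta-y\|\le\delta$. Then exactly one $x^\dagger$ satisfies*
$$Ax^\dagger=y,\qquad \langle x^\dagger,a(v)\rangle=0\quad\text{for all }v\in\ker A\setminus\{0\}, \tag{5}$$
*and $\mathcal R_\tau(y^\delta)\to x^\dagger$ whenever $\tau\to0$ and $\delta^2/c_\tau\to0$.*

*If in addition $\langle Gv,v\rangle>0$ on $\ker A\setminus\{0\}$, the second condition in (5) means $Gx^\dagger\perp\ker A$. In that case, for small $\tau$,*
$$\|\mathcal R_\tau(y^\delta)-x^\dagger\|\le C\Big(\frac{\delta}{\sqrt{c_\tau}}+\big\|c_\tau(A^*A+c_\tau)^{-1}Gx^\dagger\big\|+\|(G_\tau-G)x^\dagger\|\Big), \tag{6}$$
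*with $C$ independent of $\tau$, $\delta$ and the data.*

If $\langle Gv,v\rangle>0$, then B.3 at $v$ follows from B.1, with $a(v)=G^*v/\langle Gv,v\rangle$. So B.3 is a restriction only in directions that $G$ does not penalize. In infinite dimensions, B.1 and B.2 show that $c_\tau$ is comparable to $\|\mathrm{id}-D_\tau\|$.

Under these conditions (2) need not be a contraction and need not minimize a functional. The following lemma takes the place of both properties. We state it in the complexified spaces, where B.2 holds for $\operatorname{Re}\langle G_\tau w,w\rangle$.

**Lemma 1.** *Assume B.1 and B.2. Let $\tau_n\to0$, and let $(z_n)$ be a bounded sequence with*
$$L_nz_n=A^*y_n+c_n(\mu_nz_n+f_n).$$
*Suppose that $\|y_n-y\|^2/c_n\to0$ for some $y\in\operatorname{ran}A$, that $f_n\to0$, and that $(\mu_n)\subset\mathbb C$ is bounded with $\limsup\operatorname{Re}\mu_n\le0$. Then a subsequence of $(z_n)$ converges in norm to a solution of $Az=y$.*

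*Proof.* Pass to a subsequence with $z_n\rightharpoonup z$. Since $\|H_n\|=O(c_n)$, the equation gives $A^*(Az-y)=0$, and hence $Az=y$.

Put $w_n=z_n-z$ and $\rho_n=y_n-y+AH_nz_n$. Then $\|\rho_n\|^2/c_n\to0$ and
$$G_nz_n+c_n^{-1}A^*(Aw_n-\rho_n)=\mu_nz_n+f_n.$$
Take the real part of the inner product with $w_n$. Since $G_nz\to Gz$ and $w_n\rightharpoonup0$, we get
$$\operatorname{Re}\langle G_nw_n,w_n\rangle\le\frac{\|\rho_n\|^2}{4c_n}+\operatorname{Re}\mu_n\,\|w_n\|^2+o(1)\le o(1).$$
As $P_Ew_n\to0$, B.2 bounds the left side from below by $\kappa\|w_n\|^2-o(1)$. Thus $w_n\to0$. ∎

*Proof of Theorem 2: sufficiency.* Let $A$ be admissible, and write $B=A^*A$ and $N=\ker A$. Note that
$$L_\tau=B+c_\tau(\mathrm{id}-B)G_\tau.$$

*Step 1: the iteration converges.* We show that $S_\tau=\mathrm{id}-L_\tau=(\mathrm{id}-B)D_\tau$ has spectral radius less than one for small $\tau$.

For $w\in E^\perp$ we have $\|D_\tau w\|^2\le(1-2\kappa c_\tau+O(c_\tau^2))\|w\|^2$. So for small $\tau$, $S_\tau$ is a strict contraction plus an operator of finite rank. By the Fredholm alternative, any spectral value of modulus at least one is an eigenvalue.

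If the claim fails, there are therefore $\tau_n\to0$, complex unit vectors $z_n$ and $m_n\in\mathbb C$ with $L_nz_n=m_nz_n$ and $|1-m_n|\ge1$. The last inequality says
$$2\operatorname{Re}m_n\le|m_n|^2. \tag{7}$$
Applying $\|(\mathrm{id}-B)u\|^2\le\|u\|^2-\|Au\|^2$ to $u=D_nz_n$ gives
$$\|AD_nz_n\|^2\le\|D_nz_n\|^2-1=O(c_n).$$
Hence also $\|Az_n\|^2=O(c_n)$, and
$$m_n=\langle H_nz_n,z_n\rangle+\langle AD_nz_n,Az_n\rangle=O(c_n).$$
By (7), Lemma 1 applies with $\mu_n=m_n/c_n$ and zero data. Along a subsequence, $z_n$ converges to a unit vector $v=v'+iv''$ with $v',v''\in N$. Put
$$s_n=\operatorname{Re}\langle H_nv,v\rangle=\langle H_nv',v'\rangle+\langle H_nv'',v''\rangle.$$
Each of $v',v''$ is either zero or outside $F$. So B.3 gives $s_n>0$ for large $n$, and $\|H_n^*v\|=O(s_n)$. Testing the eigenvalue equation with $v$ yields
$$m_n\langle z_n,v\rangle=\langle z_n,H_n^*v\rangle=\langle H_nv,v\rangle+o(s_n).$$
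Thus $|m_n|=O(s_n)$ and $\operatorname{Re}m_n=(1+o(1))s_n$. Since $s_n\to0$, this contradicts (7). We conclude that R.1 holds, with $\mathcal R_\tau=D_\tau L_\tau^{-1}A^*$.

*Step 2: the reconstructions converge.* Problem (5) has at most one solution. Indeed, a non-zero difference $v$ of two solutions would satisfy $\langle v,a(v)\rangle=0$, whereas $\langle v,a(v)\rangle=1$ by definition.

Let $y=Ax^*$, $\tau_n\to0$ and $\|y_n-y\|^2/c_n\to0$. Set $z_n=L_n^{-1}A^*y_n$. Testing (3) with $v\in N\setminus\{0\}$ gives
$$\langle z_n,a_n(v)\rangle=0\quad\text{for large }n. \tag{8}$$
Suppose that $t_n=\|z_n-x^*\|\to\infty$ along a subsequence. We have
$$L_n(z_n-x^*)=A^*(y_n-y)-c_n(\mathrm{id}-B)G_nx^*.$$
Divide by $t_n$ and apply Lemma 1. Along a further subsequence, $z_n/t_n$ converges to a unit vector $v\in N$. Then (8) gives $\langle v,a(v)\rangle=0$, which is impossible.

So $(z_n)$ is bounded. By Lemma 1 and (8), every subsequence has a further subsequence converging in norm to a solution of (5). Hence $x^\dagger$ exists, $z_n\to x^\dagger$, and $\mathcal R_n(y_n)=z_n-H_nz_n\to x^\dagger$.

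*Step 3: the error estimate.* Assume $\langle Gv,v\rangle>0$ on $N\setminus\{0\}$. There is a constant $C$ such that, for small $\tau$,
$$L_\tau u=A^*e+c_\tau f\quad\Longrightarrow\quad\|u\|\le C\big(\|e\|/\sqrt{c_\tau}+\|f\|\big). \tag{9}$$
Otherwise there would be $\tau_n\to0$ and unit solutions $u_n$ with $\|e_n\|/\sqrt{c_n}+\|f_n\|\to0$. By Lemma 1, a subsequence would converge to a unit vector $v\in N$. Then $\langle G_nu_n,v\rangle=\langle f_n,v\rangle$ would give $\langle Gv,v\rangle=0$.

Now let $z=L_\tau^{-1}A^*y^\delta$, $q=c_\tau(B+c_\tau)^{-1}Gx^\dagger$ and $p=(\mathrm{id}-B)q$. Since $Bp=c_\tau(\mathrm{id}-B)Gx^\dagger-c_\tau p$, we have
$$L_\tau(z-x^\dagger+p)=A^*(y^\delta-y)+c_\tau\Big[(\mathrm{id}-B)\big((G-G_\tau)x^\dagger+G_\tau p\big)-p\Big].$$
As $\|p\|\le\|q\|$, (9) bounds $\|z-x^\dagger\|$ by the right side of (6). Finally,
$$\mathcal R_\tau(y^\delta)-x^\dagger=D_\tau(z-x^\dagger)-c_\tau G_\tau x^\dagger,\qquad c_\tau\|Gx^\dagger\|\le(1+c_\tau)\|q\|.$$
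This proves (6). ∎

*Proof of Theorem 2: necessity.* For admissible $A$ and $x^*\in X$, put
$$x_\tau=\mathcal R_\tau(Ax^*),\qquad z_\tau=x_\tau+A^*A(x^*-x_\tau).$$
Both depend linearly and continuously on $x^*$. By R.2, both converge to the same solution of $Ax=Ax^*$. Since $x_\tau=D_\tau z_\tau$,
$$H_\tau z_\tau=A^*A(x^*-x_\tau). \tag{10}$$
If $A=P$ is an orthogonal projection, it follows that
$$Pz_\tau=Px^*,\qquad H_\tau z_\tau\in\operatorname{ran}P. \tag{11}$$

*Step 1: condition B.3.* By homogeneity we may take a unit vector $v\notin F$. Let $A=\mathrm{id}-P_{\mathbb Rv}$. For $y=0$ and $x_0=v$, the iterates satisfy $\langle x_k,v\rangle=\langle D_\tau v,v\rangle^k$. By R.1 this tends to zero for small $\tau$, so $\langle H_\tau v,v\rangle>0$.

For $x^*\perp v$, (11) gives $z_\tau=x^*-\langle x^*,a_\tau(v)\rangle v$. Hence $\langle x^*,a_\tau(v)\rangle$ converges. Together with $\langle v,a_\tau(v)\rangle=1$, this proves B.3.

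*Step 2: the scale $c_\tau$.* By B.3, the closed sets
$$V_m=\{v:\ \|H_\tau^*v\|\le m\langle H_\tau v,v\rangle\text{ for all }\tau<1/m\},\qquad m\in\mathbb N,$$
cover $X\setminus F$. By Baire's theorem, some $V_m$ contains a closed ball with centre $u_0\notin F$ and radius $0<\rho\le1/(2m)$. Define $c_\tau=\langle H_\tau u_0,u_0\rangle$, which is positive for small $\tau$. For $\|h\|=\rho$ and $\tau<1/m$,
$$2\|H_\tau^*h\|\le\|H_\tau^*(u_0+h)\|+\|H_\tau^*(u_0-h)\|\le2m\big(c_\tau+\langle H_\tau h,h\rangle\big).$$
Thus $\rho\|H_\tau\|\le mc_\tau+m\rho^2\|H_\tau\|$, and $G_\tau=H_\tau/c_\tau$ has norm at most $2m/\rho$. Taking $A=\mathrm{id}$ and $x^*=u_0$ gives $D_\tau u_0\to u_0$, so $c_\tau\to0$.

*Step 3: weak convergence of $G_\tau$.* Closed operator balls are sequentially compact in the weak operator topology. It therefore suffices to show that any two sequential cluster points $S,S'$ of $G_\tau^*$ coincide.

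Since $G_\tau^*v=\langle G_\tau v,v\rangle a_\tau(v)$, we have
$$Sv=\langle Sv,v\rangle a(v),\qquad S'v=\langle S'v,v\rangle a(v)\qquad(v\notin F).$$
Both quadratic forms are non-negative on $X\setminus F$, hence on $X$, and both equal one at $u_0$. So $Su_0=S'u_0=a_0:=a(u_0)$. On a small open ball $U$ around $u_0$, we have $S'v=\theta(v)Sv$ with $\theta(v)>0$.

Suppose $v\in U$ and $Sv\notin\mathbb Ra_0$. Applying this relation to $(u_0+v)/2$ shows that $a_0+\theta(v)Sv$ is parallel to $a_0+Sv$. Hence $\theta(v)=1$. If $S$ has rank at least two, such $v$ are dense in $U$, and so $S=S'$.

Otherwise both operators map $U$, and therefore $X$, into $\mathbb Ra_0$. Write $Sv=\langle v,b\rangle a_0$. Non-negativity of $\langle v,b\rangle\langle v,a_0\rangle$ forces $b\in\mathbb Ra_0$. Since $\langle u_0,b\rangle=1=\langle u_0,a_0\rangle$, we get $b=a_0$. The same argument applies to $S'$, so again $S=S'$.

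Denote the weak limit of $G_\tau$ by $G$.

*Step 4: condition B.1.* The set $W=\{x:\|G_\tau x-Gx\|\to0\}$ is a closed subspace. Let $b\in W^\perp$, and take $A=P_{F+\mathbb Rb}$ and $x^*=b$. By (11), the limit $z$ of $z_\tau$ satisfies $Az=b$.

The vectors $G_\tau z_\tau$ lie in the finite-dimensional space $F+\mathbb Rb$ and converge weakly to $Gz$. They therefore converge in norm, and so does $G_\tau z$. Hence $z\in W$ and $0=\langle z,b\rangle=\|b\|^2$. Thus $W=X$.

*Step 5: condition B.2.* In finite dimensions, take $E=X$. Suppose that $\dim X=\infty$ and B.2 fails.

Fix a finite-dimensional $E\supset F$ and $\varepsilon>0$. For arbitrarily small $\tau$, the form $\langle G_\tau v,v\rangle$ takes a value below $\varepsilon$ on the unit sphere of $E^\perp$. By B.3 it is positive at a fixed point of this sphere for all small $\tau$. The sphere is connected, so for arbitrarily small $\tau$ the form takes a value in $[0,\varepsilon)$.

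We can therefore choose inductively $\tau_n\to0$ and orthonormal vectors $v_n\perp F+\mathbb Ru_0$ such that $g_n:=G_n^*v_n$ satisfies
$$\langle g_n,v_n\rangle\to0,\qquad\langle g_n,v_m\rangle=0\quad(m>n).$$
By B.1, $\langle g_n,x\rangle=\langle v_n,G_nx\rangle\to0$ for every $x$. After passing to a subsequence, we may thus also assume $\sum_{m<n}\langle g_n,v_m\rangle^2\to0$. If $V$ is the closed span of the $v_n$, then $P_Vg_n\to0$.

We first show that $g_n\to0$ in norm. Take the admissible operator $A=\mathrm{id}-P_V$. For large $n$, the bounded linear maps $Z_n:x^*\mapsto z_{\tau_n}$ are defined. They converge pointwise, so they are uniformly bounded. By (11), $\langle Z_nx^*,g_n\rangle=0$ for every $x^*$, and $AZ_n=A$. Taking $x^*=g_n$ gives
$$0=\|(\mathrm{id}-P_V)g_n\|^2+\langle Z_ng_n,P_Vg_n\rangle.$$
Hence $g_n\to0$. Pass to a subsequence with $\|g_n\|\le4^{-n}$.

We now construct an injective compact operator that is not regularized. Put
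$$p=\sum_{n\ge1}2^{-n}v_n,\qquad Tx=x-\langle x,p\rangle u_0,\qquad w_n=v_n+2^{-n}u_0.$$
Since $p\perp u_0$, the operator $T$ is invertible and $Tw_n=v_n$. Extend $(v_n)$ to an orthonormal basis. Choose an injective compact operator $K$, diagonal in this basis, with $Kv_n=2^{-n}c_nv_n$. Let $A=KT/\|KT\|$ and $x^*=u_0$.

As $A$ is injective, both $x_n$ and $z_n$ tend to $u_0$. By (10),
$$\langle H_nz_n,w_n\rangle=\langle A(u_0-x_n),Aw_n\rangle=o(2^{-n}c_n).$$
On the other hand,
$$\frac{\langle H_nz_n,w_n\rangle}{2^{-n}c_n}=2^n\langle z_n,g_n\rangle+\langle G_nz_n,u_0\rangle\longrightarrow\langle Gu_0,u_0\rangle=1.$$
This contradiction proves B.2. ∎

### 3.2 Spectral filters of a linear denoiser

We can now give the sharp form of Theorem 1. Let $D$ be bounded and self-adjoint, with spectral measure $\Pi$. For an orthonormal basis $(e_k)$, put $\nu=\sum_k2^{-k}\langle\Pi(\cdot)e_k,e_k\rangle$. This finite measure has the same null sets as $\Pi$.

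**Corollary 1.** *Let $h_\tau$ be bounded real Borel functions on $\operatorname{spec}D$, and put $s_\tau=1-h_\tau$. The family $h_\tau(D)$ regularizes every forward operator if and only if there are positive numbers $c_\tau\to0$, constants $0<\alpha\le\beta$, and a finite, possibly empty, set $\Lambda$ of eigenvalues of finite multiplicity such that:*

1. *Outside $\Lambda$, the functions $s_\tau/c_\tau$ converge in $\nu$-measure, and for small $\tau$ they lie in $[\alpha,\beta]$ $\nu$-almost everywhere.*
2. *For $\lambda,\lambda'\in\Lambda$, we have $s_\tau(\lambda)>0$ for small $\tau$ and $s_\tau(\lambda)/c_\tau\to0$, and the ratio $s_\tau(\lambda)/s_\tau(\lambda')$ converges in $[0,\infty]$.*

*Proof.* For bounded Borel $\phi$, we have $\|\phi\|_{L^2(\nu)}^2=\sum_k2^{-k}\|\phi(D)e_k\|^2$. So for a family $\phi_\tau$ bounded in $L^\infty(\nu)$, the operators $\phi_\tau(D)$ converge strongly exactly when $\phi_\tau$ converges in $\nu$-measure to some $\phi$. The limit is then $\phi(D)$. We apply Theorem 2 with $F=\{0\}$.

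Conditions 1 and 2 give B.1 and B.2, with $E=\operatorname{ran}\Pi(\Lambda)$. They also give $\langle Gv,v\rangle>0$ for $v\notin E$. For $0\ne v=\sum_{\lambda\in\Lambda}v_\lambda\in E$, decomposed into eigenvectors,
$$a_\tau(v)=\frac{\sum_\lambda s_\tau(\lambda)v_\lambda}{\sum_\lambda s_\tau(\lambda)\|v_\lambda\|^2}.$$
Among the eigenvalues with $v_\lambda\ne0$, choose $\lambda'$ such that all their ratios $s_\tau(\lambda)/s_\tau(\lambda')$ have finite limits. Dividing the numerator and denominator by $s_\tau(\lambda')$ proves B.3.

Conversely, assume B.1–B.3. Then $s_\tau/c_\tau$ is essentially bounded, uniformly for small $\tau$, and converges in measure to some $\phi$, with $G=\phi(D)\ge0$. By B.2, $\ker G=\operatorname{ran}\Pi(\{\phi=0\})$ is finite-dimensional. It is therefore the sum of the eigenspaces of a finite set $\Lambda$.

Suppose that no lower bound $\alpha$ exists. Then there are $\tau_n\to0$ and unit vectors $x_n\perp\ker G$ with $\limsup\langle G_nx_n,x_n\rangle\le0$. We may assume $x_n\rightharpoonup v$. By symmetry, B.1 and B.2,
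$$\langle G_nx_n,x_n\rangle\ge\langle Gv,v\rangle+\kappa\|x_n-v\|^2-o(1).$$
Hence $x_n\to v$ and $v\in\ker G\cap(\ker G)^\perp=\{0\}$, a contradiction.

Finally, apply B.3 to eigenvectors and to sums of two unit eigenvectors. This gives positivity of $s_\tau(\lambda)$ and convergence of $s_\tau(\lambda)/(s_\tau(\lambda)+s_\tau(\lambda'))$, which completes condition 2. ∎

**Example 1 (The setting of Theorem 1).** Here $s_\tau/\tau=r_\tau/(1+\tau r_\tau)$. Corollary 1 applies with $c_\tau=\tau$, $\Lambda=\emptyset$ and $G=r^*(D)$, and (5) describes the minimizer in Theorem 1. Thus A.2 can be weakened to convergence in measure, with no rate. The rule $\tau\sim\delta$ can be replaced by $\tau\to0$ and $\delta^2/\tau\to0$.

**Example 2 (A polynomial filter).** The relaxation (4) corresponds to $h_\tau(\lambda)=1-\tau+\tau\lambda$. It needs no eigendecomposition, but it violates A.2, since $r_\tau-r^*\sim\tau(1-\lambda)^2$.

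By Theorem 2, for *any* bounded linear $D$, the family (4) regularizes every admissible operator exactly when both of the following hold:

- $\langle Dv,v\rangle<\|v\|^2$ for all $v\notin F$;
- for some $\kappa>0$, $\langle Dw,w\rangle\le(1-\kappa)\|w\|^2$ on a closed subspace of finite codimension.

This covers Gaussian smoothing on the torus, with $F$ the constants. It also covers $D=\frac12\mathrm{id}+S$ with $S$ skew-adjoint of arbitrarily large norm. If $(\mathrm{id}-D)x^\dagger\in\operatorname{ran}(A^*A)^\gamma$ with $0<\gamma\le1$, then (6) with $\tau\sim\delta^{2/(2\gamma+1)}$ gives the rate $O(\delta^{2\gamma/(2\gamma+1)})$, familiar from Tikhonov regularization [5].

**Example 3 (Filters that fail).** The filter $h_\tau(\lambda)=\lambda/(\lambda+\tau(1-\lambda))$ of [6] rescales the underlying penalty. Suppose $D\ge0$ is self-adjoint, $\|D\|<1$ and $0\in\operatorname{spec}D$. The last condition holds for every compact denoiser in infinite dimensions. Then $\|H_\tau\|=1$, so B.1 fails. Each $D_\tau$ is a contraction, so R.1 holds. Hence for some forward operator and some exact data, the reconstructions do not converge to a solution. Invertibility of $D$ is therefore necessary for this filter, although it is unnecessary for (4).

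The exceptional directions in Corollary 1 must be penalized *less* than the others. Let $P$ be a rank-one orthogonal projection and $\dim X=\infty$. Then $H_\tau=\tau(\mathrm{id}-P)+\tau^2P$ gives a family that regularizes every forward operator, while $H_\tau=\tau^2(\mathrm{id}-P)+\tau P$ does not.

## 4 Characterizing convergent regularization for non-linear denoisers

The filter (4) makes sense without linearity. Let $D:X\to X$ be non-expansive, and put $G=\mathrm{id}-D$. Non-expansiveness is equivalent to
$$\langle G(x)-G(x'),x-x'\rangle\ge\tfrac12\|G(x)-G(x')\|^2. \tag{12}$$

**Remark 2.** We assume that $D$ fixes every point of $F$. For $F=\{0\}$ this is only a normalization: R.1 with $A=0$ requires $D$ to have a fixed point, which can be translated to the origin. Taking $x'=tf$ in (12), with $f\in F$ and $t\in\mathbb R$ arbitrary, shows that $G(x)\perp F$. A second application of (12) then gives $G(x+f)=G(x)$.

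The first condition below is Petryshyn's *demicompactness*, which he introduced to obtain norm convergence of fixed-point iterations [11].

**Theorem 3.** *Let $D$ be non-expansive and fix $F$ pointwise. The family (4) regularizes every admissible forward operator if and only if:*

- **C.1** *every bounded sequence $(x_n)$ for which $G(x_n)$ converges in norm has a norm-convergent subsequence;*
- **C.2** *$G(x+h)=G(x)$ and $\langle G(x),h\rangle=0$ together imply $h\in F$.*

*In this case, for admissible $A$ and $y\in\operatorname{ran}A$, exactly one $x^\dagger$ satisfies $Ax^\dagger=y$ and $G(x^\dagger)\perp\ker A$. Moreover, $\mathcal R_\tau(y^\delta)\to x^\dagger$ whenever $\|y^\delta-y\|\le\delta$, $\tau\to0$ and $\delta^2/\tau\to0$.*

*Proof. Necessity.* Suppose $G(x+h)=G(x)=g$, with $g\perp h$ and $h\notin F$. Take $A=\mathrm{id}-P_{\mathbb Rh}$ and $y=AD_\tau(x)+\tau g$. Both $x$ and $x+h$ solve (3), so R.1 fails for every $\tau$. This proves C.2.

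Now let $(x_n)$ be bounded with $G(x_n)\to g$. Pass to a subsequence such that $x_n\rightharpoonup x$ and $g_n=G(x_n)-g$ has norm at most $4^{-n}$. Applying (12) to $x_n$ and $x$ gives $G(x)=g$. Define $A:X\to F\oplus\mathbb R\oplus\ell^2$ by
$$Au=\varepsilon\big(P_Fu,\ \langle u,g\rangle,\ (2^n\langle u,g_n\rangle)_{n\ge1}\big),$$
with $\varepsilon>0$ so small that $\|A\|\le1$. This operator is compact and admissible. Moreover, $g=A^*b$ and $g_n=A^*b_n$ for vectors $b,b_n$ with $\|b_n\|=2^{-n}/\varepsilon$.

Fix a small $\tau$. The point $x_n$ solves (3) for the data $y_n=AD_\tau(x_n)+\tau(b+b_n)$. Likewise, $x$ solves (3) for $y=AD_\tau(x)+\tau b$. By compactness, $y_n\to y$. Continuity of $\mathcal R_\tau$ gives $x_n-\tau G(x_n)\to x-\tau g$, and hence $x_n\to x$. This proves C.1.

*Sufficiency.* Let $A$ be admissible, $Q=\mathrm{id}-P_F$ and $\tau\le1/8$.

By C.1, and C.2 at $x=0$, the norm $\|G(h)\|$ is bounded away from zero on the unit sphere of $F^\perp$. By (12), $\langle G(h),h\rangle\ge m>0$ there. Monotonicity along rays and Remark 2 give the first inequality below, and injectivity of $A$ on $F$ gives the second:
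$$\langle G(z),z\rangle\ge m(\|Qz\|-1),\qquad\|z\|\le C(\|Qz\|+\|Az\|). \tag{13}$$

For $d=z-z'$ and $g=G(z)-G(z')$, (12) and Young's inequality yield
$$\begin{aligned}\langle L_\tau(z)-L_\tau(z'),d\rangle&=\tau\langle g,d\rangle+\|Ad\|^2-\tau\langle Ag,Ad\rangle\\&\ge\tfrac\tau2\langle g,d\rangle+\tfrac12\|Ad\|^2.\end{aligned} \tag{14}$$
Taking $z'=0$ and using (13), we see that $\langle L_\tau(z)-A^*y,z\rangle\to\infty$ as $\|z\|\to\infty$, uniformly for bounded $y$. A continuous monotone map $\Phi:X\to X$ with $\langle\Phi(z),z\rangle>0$ outside a ball has a zero [8]. Hence (3) is solvable, and its solutions are bounded for bounded data.

We verify R.1. Let $z$ solve (3), and let $(z_n)$ be any bounded sequence with $L_\tau(z_n)\to A^*y$. By (12) and (14), $G(z_n)\to G(z)$ and $Az_n\to Az$. By C.1, every subsequence has a norm cluster point $z'$, and this point satisfies $G(z')=G(z)$ and $z'-z\in\ker A$. Equation (3) shows that $G(z)\in\operatorname{ran}A^*$, so $G(z)\perp z'-z$. Then C.2 gives $z'-z\in F\cap\ker A=\{0\}$. Therefore $z_n\to z$.

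This proves that the solution of (3) is unique and depends continuously on $y$. It also proves convergence of the iteration. Indeed, the map $z\mapsto z-L_\tau(z)+A^*y$ is a composition of two averaged maps, so it is averaged. The iterates of an averaged map with a fixed point are bounded and satisfy $z_{k+1}-z_k\to0$ [3, Chapters 4 and 5]. Thus $L_\tau(z_k)\to A^*y$, and the preceding argument applies.

It remains to let the noise vanish. Let $L_\tau(z)=A^*y^\delta$ and $Ax=y$. With $\rho=y^\delta-y+\tau AG(z)$, testing the equation with $z-x$ gives
$$\tau\langle G(z),z-x\rangle+\|Az-y\|^2=\langle\rho,Az-y\rangle.$$
Consequently,
$$\langle G(z),z-x\rangle+\frac{\|Az-y\|^2}{2\tau}\le\frac{\delta^2}{\tau}+\tau\|G(z)\|^2. \tag{15}$$
We have $\|G(z)\|^2\le2\langle G(z),z\rangle$ and $\langle G(z),x\rangle\le\frac18\|G(z)\|^2+2\|x\|^2$. Since $\tau\le1/8$, it follows that
$$\tfrac12\langle G(z),z\rangle+\frac{\|Az-y\|^2}{2\tau}\le\frac{\delta^2}{\tau}+2\|x\|^2. \tag{16}$$

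Take $\tau_n\to0$ and $\delta_n^2/\tau_n\to0$, with corresponding solutions $z_n$. By (13) and (16), $(z_n)$ is bounded and $Az_n\to y$. Suppose $z_n\rightharpoonup z$ along a subsequence. Then $Az=y$, and (15) with $x=z$ gives $\limsup\langle G(z_n),z_n-z\rangle\le0$. By (12), $G(z_n)\to G(z)$. By C.1, the subsequence then converges in norm. Since $G(z_n)\in\operatorname{ran}A^*$, we obtain $G(z)\perp\ker A$.

If $z$ and $z'$ both solve this limiting problem, (12) gives $G(z)=G(z')$. Then C.2 and admissibility give $z=z'$. So the whole sequence converges to the unique solution $x^\dagger$, and so do the reconstructions $z_n-\tau_nG(z_n)$. ∎

**Example 4.** Every contraction satisfies C.1 and C.2 with $F=\{0\}$, without any weak continuity assumption. The conditions also hold if $D$ maps bounded sets to relatively compact sets and $\|D(x)-D(x')\|<\|x-x'\|$ whenever $x-x'\notin F$. Such a denoiser may have Lipschitz constant one and need not be a gradient. In finite dimensions C.1 is automatic, so C.2 alone decides the question, with no additional shrinkage of $D_\tau$.

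## 5 Conclusions

For linear denoisers, Theorem 2 determines when the PnP iteration (2) is a convergent regularization for every forward operator. The rescaled residuals must converge strongly, be coercive outside finitely many directions, and have a consistent limit in the remaining directions. This yields the complete list of valid spectral filters. In particular, the simplest polynomial filter works for smoothing denoisers on which rescaling the penalty fails. Theorem 3 gives the corresponding characterization when that polynomial filter is applied to a non-linear non-expansive denoiser.

The necessity statements concern all admissible forward operators at once, with $\tau$ running through all small values. A family that violates the conditions may still work for a particular operator, or along a sequence of parameters adapted to it. A characterization for general non-linear denoisers that are not non-expansive remains open.
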